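\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Ap}{\mathcal{A}_+}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lf}{\ell_{\mathrm{full}}}
\begin{document}

\title{The cost of low-dimensional affine multipliers in quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Zamani's bound for a quadratic program over a polytope uses nonnegative affine functions as Lagrange multipliers, and is dual to the SDP-RLT relaxation. To make it cheaper, he confined the gradients of the multipliers to the negative eigenspace of the objective. We study what this costs and how much a larger subspace can recover. Polytopes are full-dimensional, and a bound is measured by its distance from the maximum of the objective. The first part treats concave objectives of rank at most $r$. The eigenspace loses a factor of at most $\sqrt r+2$. For every $k\ge r$, we construct an instance with $O(kr)$ variables and constraints on which the full bound is exact, while every subspace of dimension $k$ loses a factor of at least $(1-o(1))\sqrt r$ as $r\to\infty$. Even in rank one, staying within a small constant relative error of the full bound can require a subspace of dimension linear in the number of variables. The second part treats centrally symmetric polytopes and objectives with at most $r$ negative eigenvalues. There, for $2\le r\le k\le 2^r$, the worst-case loss of the best $k$-dimensional subspace has order $\sqrt{r\log_2(2r/\log_2 k)/\log_2 k}$.
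\keywords{Non-convex quadratic programming \and Concave quadratic programming \and Affine multipliers \and Semidefinite relaxation \and Worst-case bounds}
\end{abstract}

\section{Introduction}

This paper is about lower bounds for the quadratic program
\begin{equation}\tag{QP}\label{QP}
\begin{array}{ll}
\min & q(x)=x^TQx+2c^Tx+c_0\\
\text{s.t.} & x\in X=\{x\in\R^n: Ax\le b\},
\end{array}
\end{equation}
with $Q$ symmetric and $A\in\R^{m\times n}$. We always assume that $X$ is a polytope with nonempty interior and that $q$ is not constant. The problem is NP-hard already when $Q$ has one negative eigenvalue \cite{PV}.

A standard strong relaxation of \eqref{QP}, known as SDP-RLT, combines a semidefinite constraint with all pairwise products of the linear constraints \cite{ST,Ans}. It is the basis of global methods for concave programs \cite{Zam,QZL}. Zamani \cite{Zam} obtained its dual by taking Lagrange multipliers from the cone $\Ap(X)$ of affine functions that are nonnegative on $X$. For a subspace $L\subseteq\R^n$, put
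\begin{equation}\label{bound}
\begin{array}{rl}
\ell_L=\sup & \ell\\
\text{s.t.} & q(x)-\ell-\sum_{i=1}^m\alpha_i(x)(b_i-A_ix)\in P[x],\\
& \alpha_i\in\Ap(X),\quad \nabla\alpha_i\in L,\quad i=1,\dots,m,
\end{array}
\end{equation}
where $P[x]$ is the cone of polynomials that are nonnegative on $\R^n$. The choice $L=\R^n$ gives the SDP-RLT bound, which we call the full bound and denote by $\lf$.

Each multiplier in \eqref{bound} has $1+\dim L$ coefficients, so a small subspace is attractive. Zamani proposed the span $L_0$ of the eigenvectors of $Q$ with negative eigenvalues \cite[Section 2]{Zam}. He proved that $\ell_{L_0}$ is finite and gave a two-variable example with $\ell_{L_0}<\lf$. For special feasible sets a reduction in size can be free: over simplices, Selvi et al.\ \cite{SHW} reduce the RLT relaxation to $O(n)$ variables for a large class of objectives. For general polytopes we know of no estimate of the difference between $\ell_{L_0}$ and $\lf$, nor of any result on whether another subspace of bounded dimension can remove it.

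Following Vavasis \cite{Vav}, we measure errors relative to the range of the objective. Let $q^\star$ and $q^{\max}$ be the minimum and the maximum of $q$ on $X$, and set
\[
\rho_L=\frac{q^{\max}-\ell_L}{q^{\max}-q^\star},\qquad \rho=\frac{q^{\max}-\lf}{q^{\max}-q^\star}.
\]
Then $1\le\rho\le\rho_L\le\infty$, and the value $1$ means that the bound is exact. If $q^{\max}=0$, these are the usual approximation ratios. We call $\rho_L/\rho$ the \emph{loss} of $L$, and define
\[
\Lambda(r,k)=\sup\ \inf_{\dim L\le k}\ \rho_L/\rho,
\]
where the supremum runs over all instances, of any size, with $Q\preceq0$ and $\rank Q\le r$. The subspace may depend on all data of the instance. We define $\Lambda_s(r,k)$ in the same way for the instances in which $X$ is centrally symmetric and $Q$ has at most $r$ negative eigenvalues.

The closest ideas that we know come from Banach space theory. Our main construction passes a trace through blocks of growing dimension until no form of small rank can detect it. This is modeled on the counterexamples to the approximation property of Enflo \cite{Enf} and Szankowski \cite{Sza}. Our symmetric example is a relative of the exponential lower bound of Figiel, Johnson and Schechtman \cite{FJS} for the uniform approximation property of $L_1$. No result of these papers is used in the proofs. Other borrowed tools are credited where they appear.

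Section 2 shows that the loss of $L_0$ is at most $\sqrt r+2$ for concave objectives of rank at most $r$, and that concavity is needed for this.

Section 3 contains the main result, a lower bound that holds for every subspace. Together with Section 2 it gives
\[
\Lambda(r,k)=(1+o(1))\sqrt r\quad\text{as } r\to\infty,\ \text{uniformly in } k\ge r.
\]
So no subspace whose dimension is bounded in terms of $r$ improves on Zamani's choice in the worst case, not even in the leading constant. We also show that a concave objective of rank one can require a subspace of dimension $\Omega(n)$.

Section 4 shows that central symmetry changes the answer. We determine $\Lambda_s(r,k)$ up to absolute constants for $2\le r\le k\le2^r$. It has order $\sqrt r$ when $k$ is polynomial in $r$, and it is bounded when $k$ is exponential in $r$.

\subsection{Notation}

We write $e$ for the all-ones vector and $e_i$ for a coordinate vector. For a vector $v$, $\|v\|$ is its Euclidean norm and $|v|$ is the vector of absolute values of its entries. For matrices, $U\bullet V=\tr(UV^T)$ and $\|U\|_F^2=U\bullet U$. The imaginary unit is $\mathrm{i}$ and Euler's number is $\mathrm{e}$. Logarithms have base two, and all constants hidden by $O(\cdot)$ are absolute.

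\section{The eigenspace bound for concave quadratic programs}

We begin with two reformulations of \eqref{bound}. Let $\C_L(X)$ be the cone of finite sums of products $\alpha f$ with $\alpha,f\in\Ap(X)$ and $\nabla\alpha\in L$, and let $\C(X)=\C_{\R^n}(X)$. Since $X$ is bounded and has interior points, Farkas' lemma shows that every member of $\Ap(X)$, constants included, is a nonnegative combination of the slacks $b_i-A_ix$. Hence
\[
\ell_L=\sup\{\ell: q-\ell\in P[x]+\C_L(X)\}.
\]
If $p\in\C_L(X)$, then $v^T(\nabla^2p)v=0$ for all $v\in L^\perp$.

For $\bar x\in\R^n$, a symmetric matrix $\Sigma$ and a quadratic function $g$, define
\[
\langle g\rangle_{\bar x,\Sigma}=g(\bar x)+\tfrac12\nabla^2g\bullet\Sigma .
\]
For affine functions $f$ and $g$ this gives
\begin{equation}\label{prod}
\langle fg\rangle_{\bar x,\Sigma}=f(\bar x)g(\bar x)+\nabla f^T\Sigma\nabla g .
\end{equation}
If $\Sigma\succeq0$, the functional is nonnegative on the quadratic functions in $P[x]$. We say that $(\bar x,\Sigma)$ is \emph{$L$-feasible} if $\Sigma\succeq0$ and the functional is nonnegative on $\C_L(X)$. Constant multipliers show that $\bar x\in X$ in this case.

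\begin{lemma}\label{dual}
For every subspace $L$, the bound $\ell_L$ is the infimum of $q(\bar x)+Q\bullet\Sigma$ over the $L$-feasible pairs.
\end{lemma}
\begin{proof}
The cone $\C_L(X)$ is polyhedral, so the two problems form a dual pair of semidefinite programs. Let $\bar x$ and $\Sigma$ be the mean and covariance of the uniform distribution on $X$. Then $\Sigma\succ0$, and $\langle p\rangle_{\bar x,\Sigma}>0$ for every nonzero $p\in\C_L(X)$. The minimization problem is therefore strictly feasible, and there is no duality gap.
\qed\end{proof}

\begin{theorem}\label{upper}
If $Q\preceq0$ and $\rank Q\le r$, then $\rho_{L_0}\le2+\sqrt{r\rho}$. In particular, the loss of $L_0$ is at most $\sqrt r+2$.
\end{theorem}
\begin{proof}
Scale $q$ so that $q^{\max}-q^\star=1$. Write $Q=-W^TW$ with $W\in\R^{r\times n}$; the rows of $W$ span $L_0$. The center $z_0$ of the smallest ball containing $WX$ is a convex combination $\sum_j\lambda_jWx_j$ of points on its boundary, with $x_j\in X$. The squared radius equals
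\[
\sum_j\lambda_j\|Wx_j-z_0\|^2=q\Big(\sum_j\lambda_jx_j\Big)-\sum_j\lambda_jq(x_j)\le1 .
\]
Thus $\|Wx-z_0\|\le1$ on $X$.

Let $(\bar x,\Sigma)$ be $L_0$-feasible and put $S=W\Sigma W^T$. Choose a unit vector $u$ whose span contains $W\bar x-z_0$, and let $\Pi=I-uu^T$. Applying \eqref{prod} to the two functions $1\pm u^T(Wx-z_0)$ gives $u^TSu\le1$.

For each unit vector $\theta$, the function $1+\theta^T\Pi(Wx-z_0)$ is an admissible multiplier and equals $1$ at $\bar x$. By \eqref{prod},
\[
\|\Pi W\Sigma\nabla f\|\le f(\bar x)\qquad\text{for all } f\in\Ap(X).
\]
The Cauchy--Schwarz inequality now shows that $(\bar x,\Sigma W^T\Pi W\Sigma)$ is $\R^n$-feasible. Therefore $\lf\le q(\bar x)-\|\Pi S\|_F^2$, and so $\|\Pi S\|_F^2\le\rho$. It follows that
\[
\tr S=u^TSu+\tr(\Pi S)\le1+\sqrt{r\rho}.
\]
Hence $q(\bar x)+Q\bullet\Sigma\ge q^\star-1-\sqrt{r\rho}$, and Lemma \ref{dual} gives the claim.
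\qed\end{proof}

For indefinite objectives the loss of the eigenspace can be linear in $r$.

\begin{example}
Let $\delta>0$, and minimize $q=(u-v)^Ty$ over $u,v,y\in\R^r$ subject to $u,v\ge0$, $e^T(u+v)\le1$ and $|y|\le\delta e$. Then $q^\star=-\delta$ and $q^{\max}=\delta$. The full bound is exact, because
\[
q+\delta=\delta\big(1-e^T(u+v)\big)+u^T(\delta e+y)+v^T(\delta e-y).
\]
The space $L_0$ is spanned by the gradients of $\xi_i=u_i-v_i-\sqrt2y_i$, $i=1,\dots,r$. Put
\[
\bar x=\Big(\frac e{2r},\frac e{2r},0\Big),\quad d_i=\Big(\frac{e_i}{2r},-\frac{e_i}{2r},-\delta e_i\Big),\quad \Sigma=\frac{\sum_id_id_i^T}{1/r+\sqrt2\delta}.
\]
A nonzero admissible multiplier is a positive multiple of some $\alpha=1+\theta^T\xi$ with $|\theta|\le e$. For $f\in\Ap(X)$, \eqref{prod} gives $\langle\alpha f\rangle_{\bar x,\Sigma}=f(\bar x+\sum_i\theta_id_i)\ge0$. So the pair is $L_0$-feasible, and its value is $-\delta r/(1+\sqrt2\delta r)$. Consequently $\liminf_{\delta\to0}\rho_{L_0}\ge(r+1)/2$.
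\end{example}

\section{A lower bound for arbitrary subspaces}

We now construct concave programs on which no subspace of prescribed dimension does substantially better than the guarantee of Theorem \ref{upper}. Two building blocks are needed.

\begin{lemma}\label{flat}
For every even $R\ge2$ there is a matrix $B\in\R^{R\times2R}$ with $BB^T=I$ whose entries have modulus at most $R^{-1/2}$, and such that $B^TB$ has diagonal entries $1/2$ and off-diagonal entries of modulus at most $(2R)^{-1/2}$.
\end{lemma}
\begin{proof}
Let $d=R/2$, let $\Phi$ be the unitary Fourier matrix of order $d$, and let $D$ be the diagonal matrix with entries $D_a=\exp(\pi\mathrm{i}\,a(a-d)/d)$, $0\le a<d$. The sequence $D_a$ has period $d$, and $\sum_aD_{a+j}\overline{D_a}=0$ unless $d$ divides $j$. Hence all its Fourier sums have modulus $\sqrt d$. So all entries of $\Phi$, $D\Phi$ and $\Phi^*D\Phi$ have modulus $d^{-1/2}$.

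Viewed as real linear maps, $\Phi$ and $D\Phi$ are orthogonal matrices $U,V$ of order $R$. The entries of $U$, $V$ and $U^TV$ have modulus at most $(2/R)^{1/2}$. Take $B=(U\ \ V)/\sqrt2$.
\qed\end{proof}

The next lemma uses the binary tree of Ben-Tal and Nemirovski \cite{BN}, with an inscribed polygon at each node.

\begin{lemma}\label{ball}
For every $R\ge2$ there are a full-dimensional polytope $Y$, with $O(R)$ variables and inequalities, and a linear map $s$ into $\R^R$ such that
\begin{itemize}
\item[(i)] $1-\|s(w)\|^2\in\C(Y)$;
\item[(ii)] $s(Y)$ contains every $v\ge0$ with $\|v\|\le1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a complete binary tree with at least $R$ and fewer than $2R$ leaves. Each leaf carries one variable $t\ge0$. A node of height $h\ge1$ carries variables $\lambda_0,\dots,\lambda_{h+1}\ge0$. With $\phi_i=i\pi/(2h+2)$, its value is $t=\sum_i\lambda_i$, and we put $t'=\sum_i\lambda_i\cos\phi_i$ and $t''=\sum_i\lambda_i\sin\phi_i$. We require $t_1\le t'$ and $t_2\le t''$, where $t_1,t_2$ are the values of its children. At the root we require $t\le1$.

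These inequalities define a polytope $Y$ of size $O(\sum_{h\ge0}(h+1)2^{-h}R)=O(R)$. Choosing small positive values from the root downwards gives an interior point. Let $s$ list the values of $R$ of the leaves.

At each inner node,
\[
t^2-t_1^2-t_2^2=\sum_{i,j}\big(1-\cos(\phi_i-\phi_j)\big)\lambda_i\lambda_j+(t'-t_1)(t'+t_1)+(t''-t_2)(t''+t_2).
\]
Sum these identities, and add $(1-t)(1+t)$ for the root and $t\cdot t$ for each unused leaf. This proves (i).

For (ii), place $v$ on the leaves, padded with zeros, and move upwards. At a node of height $h$, choose $\lambda$ to express $(t_1,t_2)$ as a nonnegative combination of two consecutive vectors $(\cos\phi_i,\sin\phi_i)$. Taking the inner product with their unit bisector gives $t\cos(\pi/(4h+4))\le(t_1^2+t_2^2)^{1/2}$. Since
\[
\prod_{h\ge1}\cos\frac{\pi}{4h+4}\ge1-\frac{\pi^2}{32}\sum_{h\ge1}\frac1{(h+1)^2}>\frac12,
\]
the value of the root is at most $2\|v\|\le1$.
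\qed\end{proof}

Let $0\le\kappa<1$. We call $F\in\R^{r\times N}$ a \emph{$\kappa$-frame} if $N$ is even, $FF^T=I$, the diagonal entries of $F^TF$ equal $r/N$, and its other entries have modulus at most $\kappa r/N$. The following proposition is the core of the paper.

\begin{proposition}\label{tower}
Let $F\in\R^{r\times N}$ be a $\kappa$-frame, let $K\ge1$, and put
\[
\tau=1-\kappa,\qquad \Gamma_0=\kappa+678\,\tau/\sqrt N .
\]
There is a full-dimensional polytope $X_0$ with $O(N+K\sqrt N)$ variables and inequalities that has the following properties. Its variables include a block $z\in\R^N$, it contains a point with $z=0$, and
\begin{itemize}
\item[(i)] $\Gamma_0-\|Fz\|^2\in P[x]+\C(X_0)$;
\item[(ii)] if $M-\|Fz\|^2\in P[x]+\C_L(X_0)$, then $M\ge(1+\dim L/K)^{-1}$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{The polytope.} Let $R_j=2^jN$, and let $J\ge0$ be the least integer with $R_J\ge K\sqrt N$. Let $B_j\in\R^{R_j\times R_{j+1}}$ be given by Lemma \ref{flat}, and let $Y$ and $s$ be given by Lemma \ref{ball} for $R=R_{J+1}$. Define positive numbers by
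\[
\varepsilon=26\sqrt\tau N^{-1/4},\qquad \mu_{-1}^2=\kappa/N+2\tau N^{-3/2},\qquad \mu_j^2=2\tau R_j^{-3/2}\quad(j\ge0).
\]
Note that $\mu_{-1}\ge\mu_0\ge\mu_1\ge\cdots$ and $N\mu_{-1}^2+\varepsilon^2=\Gamma_0$.

The variables are $x=(z,x^0,\dots,x^J,w)$ with $x^j\in\R^{R_{j+1}}$. With $\Pi=I-ee^T/N$, abbreviate
\[
y^j=B_jx^j\ \ (0\le j\le J),\qquad y^{J+1}=\varepsilon s(w),\qquad \zeta=\mu_{-1}e+\Pi y^0 .
\]
Let $X_0$ be defined by
\begin{equation}\label{X0}
|z|\le\zeta,\qquad |x^j|\le y^{j+1}\ \ (0\le j\le J),\qquad w\in Y.
\end{equation}
This set is bounded and has $O(R_J)=O(N+K\sqrt N)$ variables and inequalities. We call the slacks $\zeta_i\pm z_i$ layer $-1$, and the slacks $y^{j+1}_i\pm x^j_i$ layer $j$.

\emph{Proof of (i).} Since $\|\zeta\|^2=N\mu_{-1}^2+\|\Pi y^0\|^2$, we have
\begin{align*}
\Gamma_0-\|Fz\|^2={}&\big(\|z\|^2-\|Fz\|^2\big)+\big(\|y^0\|^2-\|\Pi y^0\|^2\big)+\sum_{j=0}^J\big(\|x^j\|^2-\|y^j\|^2\big)\\
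&+\big(\|\zeta\|^2-\|z\|^2\big)+\sum_{j=0}^J\big(\|y^{j+1}\|^2-\|x^j\|^2\big)+\big(\varepsilon^2-\|y^{J+1}\|^2\big).
\end{align*}
The terms on the first line lie in $P[x]$, because $F$, $\Pi$ and $B_j$ are contractions. Those on the second line lie in $\C(X_0)$, by \eqref{X0} and Lemma \ref{ball}(i).

\emph{A point with slack in every layer.} Set $\bar z=0$ and $\bar y^0=0$, and define
\[
\bar x^j=B_j^T\bar y^j,\qquad \bar y^{j+1}=|\bar x^j|+\mu_je\qquad(0\le j\le J).
\]
Then $B_j\bar x^j=\bar y^j$ and $\|\bar y^{j+1}\|\le\|\bar y^j\|+2\sqrt\tau R_j^{-1/4}$. Therefore
\[
\|\bar y^{J+1}\|\le\frac{2\sqrt\tau N^{-1/4}}{1-2^{-1/4}}\le\frac\varepsilon2 .
\]
By Lemma \ref{ball}(ii) there is $\bar w\in Y$ with $\varepsilon s(\bar w)=\bar y^{J+1}$. This defines a point $\bar x\in X_0$ with $\bar z=0$ at which every slack of layer $j$ is at least $\mu_j$. Moving $\bar w$ slightly into the interior of $Y$ shows that $X_0$ is full-dimensional.

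\emph{Two matrices.} Let $\Sigma\succeq0$ be block diagonal, with block $F^TF/r$ for $z$, block $(\tau/R_j)B_j^TB_j$ for $x^j$, and block $0$ for $w$. Let $E$ be zero except for the block $(\tau/R_J)(I-B_J^TB_J)$ for $x^J$. Put $\Sigma'=\Sigma-E$. This matrix is indefinite, but we claim that
\begin{equation}\label{rlt}
\langle p\rangle_{\bar x,\Sigma'}\ge0\qquad\text{for all } p\in\C(X_0).
\end{equation}
It suffices to treat a product of two slacks $f,g$. Write $[f,g]=\nabla f^T\Sigma'\nabla g$, and use the same symbol entrywise for vectors of affine functions. From $B_jB_j^T=I$ we get
\[
[y^j,y^j]=\frac\tau{R_j}I,\qquad [y^j,x^j]=\frac\tau{R_j}B_j\qquad(0\le j\le J),
\]
and every bracket with a function of $w$ alone vanishes. There are four cases.
\begin{itemize}
\item[(a)] Both slacks lie in layer $-1$, with indices $i,i'$. Then
\[
[f,g]=\frac\tau N\Pi_{ii'}\pm\frac{(F^TF)_{ii'}}r\ge-\frac\kappa N-\frac\tau{N^2}\ge-\mu_{-1}^2 .
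\]
For $i=i'$ the first inequality uses $\tau-1=-\kappa$.
\item[(b)] Both lie in layer $j\ge0$, with indices $i,i'$. Then
\[
[f,g]=[y^{j+1},y^{j+1}]_{ii'}\pm[x^j,x^j]_{ii'} .
\]
If $i=i'$, both entries equal $\tau/(2R_j)$ when $j<J$, and both equal $0$ when $j=J$. So $[f,g]\ge0$. If $i\ne i'$, the first entry is $0$ and the second has modulus at most $2(\tau/R_j)(2R_j)^{-1/2}\le\mu_j^2$.
\item[(c)] They lie in layers $j-1$ and $j$. The only block they share is $x^j$. Up to sign, $[f,g]$ is an entry of $(\tau/R_j)B_j$ if $j\ge1$, and of $(\tau/R_0)\Pi B_0$ if $j=0$. Its modulus is at most $2\tau R_j^{-3/2}\le\mu_{j-1}\mu_j$.
\item[(d)] For every other pair, including those with a slack of $Y$, we have $[f,g]=0$.
\end{itemize}
In each case $f(\bar x)g(\bar x)+[f,g]\ge0$, which proves \eqref{rlt}.

\emph{Proof of (ii).} Suppose that $M-\|Fz\|^2=\sigma+p$ with $\sigma\in P[x]$ and $p\in\C_L(X_0)$. Put $H=\frac12\nabla^2p$. We have $\langle\|Fz\|^2\rangle_{\bar x,\Sigma}=\tr((F^TF)^2)/r=1$. Using $\Sigma\succeq0$ and \eqref{rlt}, we obtain
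\begin{equation}\label{key}
M-1=\langle\sigma\rangle_{\bar x,\Sigma}+\langle p\rangle_{\bar x,\Sigma'}+H\bullet E\ge H\bullet E .
\end{equation}
Regard $V=\ker B_J$ as a subspace of the block $x^J$, and let $H_V$ be the restriction of the form $H$ to $V$. Then $H\bullet E=(\tau/R_J)\tr H_V$.

Take $v\in V$ with $\|v\|=\varepsilon/2$, and choose $w\in Y$ with $\varepsilon s(w)=|v|$. The three points with this $w$, with $x^J\in\{-v,0,v\}$, and with all other blocks zero lie in $X_0$. Since $0\le p\le M$ on $X_0$, the second difference of $p$ at these points gives $v^THv\ge-M$. So every eigenvalue of $H_V$ is at least $-4M/\varepsilon^2$. The form $H_V$ vanishes on $V\cap L^\perp$, so at most $\dim L$ of its eigenvalues are negative. Hence
\[
H\bullet E\ge-\frac{4M\tau\dim L}{\varepsilon^2R_J}=-\frac{M\sqrt N\dim L}{169R_J}\ge-\frac{M\dim L}K .
\]
Together with \eqref{key}, this proves (ii).
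\qed\end{proof}

To make the full bound exact, we add one vertex at which it is attained. We do this in homogeneous form, since two different cross-sections will be needed. In the setting of Proposition \ref{tower}, write $X_0=\{x:Ax\le b\}$ and define
\begin{gather*}
\Gamma=\kappa+700\,\tau/\sqrt N,\qquad \mathcal K=\{(x,t,u): Ax\le tb,\ t\ge0,\ u\ge0\},\\
\hat z=Fz+u\sqrt\Gamma e_1,\qquad g=\Gamma(t+u)^2-\|\hat z\|^2 .
\end{gather*}
Expanding gives
\begin{equation}\label{apex}
g=\big(\Gamma t^2-\|Fz\|^2\big)+2\sqrt\Gamma\,u\,\big(\sqrt\Gamma\,t-e_1^TFz\big).
\end{equation}
We have $\Gamma>\Gamma_0$, and $\|Fz\|\le t\sqrt{\Gamma_0}$ on $\mathcal K$ by Proposition \ref{tower}(i). Homogenize the representation in (i) and insert it in \eqref{apex}. This writes $g$ as a positive semidefinite form plus a sum of products of linear forms that are nonnegative on $\mathcal K$. Moreover, $g$ vanishes on the ray $x=0$, $t=0$.

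Consequently, let $f$ be any linear form that is positive on $\mathcal K\setminus\{0\}$. Then $\mathcal K\cap\{f=1\}$ is a full-dimensional polytope in the hyperplane $f=1$, and \emph{the minimum of $g$ on this polytope and its full bound both equal $0$}.

\begin{theorem}\label{main}
There is a sequence $\eta_r\to0$ with the following property. For all integers $k\ge r\ge13$ there is an instance of \eqref{QP} with $O(kr)$ variables and constraints, $Q\preceq0$ and $\rank Q\le r$, such that $\rho=1$ and
\[
\rho_L\ge(1-\eta_r)\sqrt r\qquad\text{for every subspace $L$ with }\dim L\le k .
\]
Consequently, $(1-\eta_r)\sqrt r\le\Lambda(r,k)\le\sqrt r+2$.
\end{theorem}
\begin{proof}
We build a frame from a design and a Hadamard matrix, in the manner of \cite{FMT}. Let $\nu$ be the largest prime with $\nu\equiv3\pmod4$ and $r'=\nu^2+\nu+1\le r$. By the prime number theorem for arithmetic progressions, $\nu/\sqrt r\to1$. There is a Hadamard matrix of order $\nu+1$ \cite{Pal}.

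Index the coordinates of $\R^{r'}$ by the points of the projective plane of order $\nu$. On each of its $r'$ lines place the $\nu+1$ rows of the Hadamard matrix, scaled to unit length. This gives an even number $N=(\nu+1)r'$ of unit vectors. Vectors on the same line are orthogonal, and two lines meet in one point. So the inner products of distinct vectors have modulus at most $\kappa=1/(\nu+1)$. Each point lies on $\nu+1$ lines, so the outer products of the vectors sum to $(\nu+1)I$. After division by $\sqrt{\nu+1}$, the vectors are the columns of a $\kappa$-frame $F$.

Apply Proposition \ref{tower} with $K=k\sqrt\nu$. Let $X=\mathcal K\cap\{t+u=1\}$, in the coordinates $(x,t)$, and let $q=g-\Gamma=-\|\hat z\|^2$. This objective is concave and has rank at most $r$. The number of variables and constraints is $O(\nu^3+k\nu^2)=O(kr)$. We have seen that $\lf=q^\star=-\Gamma$. Also $q^{\max}=0$, since $X_0$ contains a point with $z=0$.

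Suppose that $q+M\in P[x]+\C_L(X)$ with $\dim L\le k$. Setting $t=1$ gives $M-\|Fz\|^2\in P[x]+\C_{L'}(X_0)$, where $L'$ is the projection of $L$ onto the $x$-coordinates. So $M\ge(1+\nu^{-1/2})^{-1}$. Since $\Gamma\le1/(\nu+1)+700\nu^{-3/2}$, we get
\[
\rho_L=\frac{-\ell_L}\Gamma\ge\frac1{(1+\nu^{-1/2})\Gamma}\ge\big(1-O(\nu^{-1/2})\big)\,\nu .
\]
The right side does not depend on $k$ and equals $(1-o(1))\sqrt r$. The upper bound on $\Lambda(r,k)$ is Theorem \ref{upper}.
\qed\end{proof}

The savings of the eigenspace bound are largest when there is one negative eigenvalue, a case singled out in \cite{Zam}. A second cross-section of $\mathcal K$ shows that the obstruction is already present there.

\begin{theorem}\label{one}
There is an absolute constant $\delta>0$ with the following property. For every $k\ge1$ there is an instance of \eqref{QP} with $O(k)$ variables and constraints, $Q\preceq0$ and $\rank Q=1$, such that $\rho=1$ and $\rho_L\ge1+\delta$ whenever $\dim L\le k$.
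\end{theorem}
\begin{proof}
Let $N=10^6$, and let $F\in\R^{2\times N}$ have the columns
\[
\sqrt{2/N}\,\big(\cos(\pi a/N),\ \sin(\pi a/N)\big)^T,\qquad a=1,\dots,N.
\]
This is a $\kappa$-frame with $\kappa=\cos(\pi/N)$, and $\Gamma_0<\Gamma=\kappa+0.7\tau<1$. Apply Proposition \ref{tower} with $K=2(k+1)/(1-\Gamma)$. Put
\[
f=t+u+\hat z_1/\sqrt\Gamma=t+2u+e_1^TFz/\sqrt\Gamma,\qquad \theta=1-\sqrt{\Gamma_0/\Gamma}.
\]
On $\mathcal K$ we have $\theta(t+u)\le f\le2(t+u)$. Let $X=\mathcal K\cap\{f=1\}$, in the coordinates $(x,t)$, and let $q$ be the restriction of $g$. Since
\[
g=\Gamma f\cdot\big(t-e_1^TFz/\sqrt\Gamma\big)-(e_2^TFz)^2,
\]
the function $q$ is concave of rank one. We know that $\lf=q^\star=0$. Moreover, $q^{\max}\le\theta^{-2}$, because $g\le(t+u)^2$.

Suppose that $q+\eta\in P[x]+\C_L(X)$ with $\dim L\le k$; then $\eta\ge0$. Each affine function on the hyperplane $f=1$ extends uniquely to a linear form, and members of $\Ap(X)$ extend to forms that are nonnegative on $\mathcal K$. The affine functions with gradient in $L$ extend to a space of dimension at most $k+1$ that contains $f$. Homogenize the representation of $q+\eta$ in this way, and then set $t=1$ and $u=0$. We obtain
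\[
\Gamma-\|Fz\|^2+\eta f^2\in P[x]+\C_{L'}(X_0),
\]
where $\dim L'\le k+1$ and $\nabla_xf\in L'$. As $0\le f\le2$ on $X_0$, we may add $\eta(2-f)(2+f)\in\C_{L'}(X_0)$. Proposition \ref{tower}(ii) then yields
\[
\Gamma+4\eta\ge1-\frac{k+1}K=\frac{1+\Gamma}2 .
\]
Thus $\ell_L\le-(1-\Gamma)/8$, and the theorem holds with $\delta=\theta^2(1-\Gamma)/8$.
\qed\end{proof}

The constant $\delta$ obtained here is extremely small, and $\eta_r$ in Theorem \ref{main} tends to zero slowly. Both theorems rule out worst-case guarantees; they make no prediction about instances of practical size.

\section{Comparison with centrally symmetric polytopes}

The polytopes of Section 3 are not centrally symmetric, and this is essential. Under central symmetry, enlarging the subspace does reduce the loss, even for indefinite objectives. We obtain the subspace from a penalized semidefinite program whose solutions have low rank. The main estimate is Welch's bound \cite{Wel}; the resulting factor also appears in Barvinok's approximation of norms by polynomials \cite{Bar}.

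\begin{theorem}\label{symup}
Let $X$ be centrally symmetric, and let $Q$ have at most $r$ negative eigenvalues, where $r\ge1$. For every integer $d\ge1$ there is a subspace $L$ with
\[
\dim L\le\binom{r+2d-2}{2d-1}\quad\text{and}\quad\rho_L\le\gamma\rho+1,\quad\text{where }\gamma=\binom{r+d-1}d^{1/(2d)} .
\]
\end{theorem}
\begin{proof}
After a translation and a normalization, $X=\{x:|a_i^Tx|\le1\text{ for all }i\}$, $q(0)=0$ and $q^{\max}-q^\star=1$. If $\Sigma\succeq0$ and $a_i^T\Sigma a_i\le1$ for all $i$, then $(0,\Sigma)$ is $\R^n$-feasible, so $Q\bullet\Sigma\ge\lf$. These constraints on $\Sigma$ are strictly feasible. Semidefinite duality gives weights $y_i\ge0$ with $Q+\sum_iy_ia_ia_i^T\succeq0$ and $\sum_iy_i\le-\lf$. Increase the weights slightly, so that all are positive and
\[
M:=\sum_iy_i\le-\lf+1/(2\gamma).
\]
Put $\mu_i=y_i/M$, and let $\Sigma$ solve
\[
\min_{\Sigma\succeq0}\ Q\bullet\Sigma+\frac1{2d}\sum_{i,j}\mu_i\mu_j(a_i^T\Sigma a_j)^{2d}.
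\]
The minimum is attained: the $a_i$ span $\R^n$, so the terms with $i=j$ make the objective coercive. Put $Z_{ij}=a_i^T\Sigma a_j$ and $H_{ij}=\mu_i\mu_jZ_{ij}^{2d-1}$. The optimality conditions are
\begin{equation}\label{kkt}
G:=Q+\sum_{i,j}H_{ij}a_ia_j^T\succeq0,\qquad G\Sigma=0 .
\end{equation}

We first show that $\rank\Sigma\le r$. Write $\Sigma=TT^T$ and $v_i=T^Ta_i$, so that $Z_{ij}=v_i^Tv_j$. For $x=T\theta\ne0$, \eqref{kkt} gives
\[
-x^TQx=\Big\|\sum_i\mu_i(v_i^T\theta)\,v_i^{\otimes(2d-1)}\Big\|^2 .
\]
The tensor on the right is nonzero, since its inner product with $\theta^{\otimes(2d-1)}$ is $\sum_i\mu_i(a_i^Tx)^{2d}>0$. So $Q$ is negative definite on the range of $\Sigma$, and $\rank\Sigma\le r$. The $l$-th entrywise power of $Z$ is the Gram matrix of the symmetric tensors $v_i^{\otimes l}$, so its rank is at most $\binom{r+l-1}l$. In particular, $\rank H\le\binom{r+2d-2}{2d-1}$.

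Next we bound the entries of $H$. Define $\lambda\ge0$ by $\lambda^{2d}=\sum_{i,j}\mu_i\mu_jZ_{ij}^{2d}$. The symmetric matrix with entries $\sqrt{\mu_i\mu_j}Z_{ij}^d$ has rank at most $\gamma^{2d}$ and Frobenius norm $\lambda^d$. Its trace is therefore at most $\gamma^d\lambda^d$, and Jensen's inequality gives $\sum_i\mu_iZ_{ii}\le\gamma\lambda$. By \eqref{kkt} and the choice of the weights,
\[
\lambda^{2d}=H\bullet Z=-Q\bullet\Sigma\le M\sum_i\mu_iZ_{ii}\le\gamma M\lambda .
\]
H\"older's inequality now yields $\sum_{i,j}|H_{ij}|\le\lambda^{2d-1}\le\gamma M$.

Put $u_i=\sum_jH_{ij}a_j$ and $h_i=\sum_j|H_{ij}|$, and let $L$ be the span of the $u_i$. Then $\dim L\le\rank H$, the functions $h_i\pm u_i^Tx$ lie in $\Ap(X)$, and
\begin{align*}
x^TQx+\sum_ih_i=x^TGx&+\frac12\sum_i(h_i+u_i^Tx)(1-a_i^Tx)\\
&+\frac12\sum_i(h_i-u_i^Tx)(1+a_i^Tx).
\end{align*}
Also $\frac12+2c^Tx\in\Ap(X)$, because $4c^Tx=q(x)-q(-x)\ge-1$ on $X$. Hence $\ell_L\ge-\gamma M-\frac12\ge\gamma\lf-1$. Since $q^{\max}\ge0$ and $\gamma\ge1$, we conclude that $\rho_L\le\gamma\rho+1$.
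\qed\end{proof}

One box constrained program for each $r$ shows that this trade-off has the right order. Let $n=2^r$, and index the coordinates by $\omega\in\{-1,1\}^r$. For $I\subseteq\{1,\dots,r\}$, let $\chi_I\in\R^n$ have the entries $\prod_{j\in I}\omega_j$. These vectors form an orthogonal basis, and each has squared norm $n$. The program is
\begin{equation}\label{box}
\min\Big\{q(x)=-\frac1{n^2}\sum_{j=1}^r(\chi_{\{j\}}^Tx)^2:\ x\in[-1,1]^n\Big\}.
\end{equation}
Its objective is concave of rank $r$.

The proof below combines a Riesz product with a polynomial inequality, a standard method in analysis on the cube; see, for example, \cite{EI}. We use Bernstein's inequality \cite{BE} in the following form: a real polynomial $\psi$ of degree at most $l$ satisfies $|\psi'(0)|\le(l/T)\max_{|s|\le T}|\psi(s)|$ for every $T>0$.

\begin{theorem}\label{symlow}
For problem \eqref{box} we have $\rho=1$. If $d$ is an integer with $1\le d\le r$ and $\dim L\le(r/d)^{d/2}$, then $\rho_L\ge\frac1{36}\sqrt{r/d}$.
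\end{theorem}
\begin{proof}
By Bessel's inequality, $q+\|x\|^2/n\in P[x]$. Adding $\frac1n\sum_\omega(1-x_\omega)(1+x_\omega)$ shows that $\lf\ge-1$. Since $q(\chi_{\{1\}})=-1$ and $q^{\max}=0$, we get $\rho=1$ and $\rho_L=-\ell_L$.

Let $k=\dim L$. Suppose that $q+M=\sigma+p$, where $\sigma\in P[x]$ and
\[
p=\sum_\omega\big(\alpha_\omega^+(x)(1-x_\omega)+\alpha_\omega^-(x)(1+x_\omega)\big)
\]
with admissible multipliers. Put $H=-\frac12\nabla^2p$. Then $H\succeq-Q\succeq0$. The form $H$ vanishes on $L^\perp$, so $\rank H\le k$. An affine function $\alpha$ that is nonnegative on the box satisfies $\|\nabla\alpha\|_1\le\alpha(0)$. Therefore
\[
\sum_{\omega,\omega'}|H_{\omega\omega'}|\le p(0)\le M .
\]
Let $S$ be the set of rows of $H$ with absolute sum at most $2M/n$. It has at least $n/2$ elements. Let $\tilde H\succeq0$ be obtained from $H$ by setting the rows and columns outside $S$ to zero. Its eigenvalues are at most $2M/n$ and its rank is at most $k$, so $\tr\tilde H\le2kM/n$.

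Put $h_l=\sum_{|I|=l}\chi_I^T\tilde H\chi_I\ge0$. Then
\begin{equation}\label{levels}
\sum_lh_l=n\tr\tilde H\le2kM,\qquad h_1\ge r(|S|/n)^2\ge r/4 .
\end{equation}
The estimate for $h_1$ follows by evaluating $H\succeq-Q$ at each $\chi_{\{j\}}$ with its entries outside $S$ set to zero.

For real $s$ we have
\[
\Big|\sum_lh_l(\mathrm{i}s)^l\Big|=\Big|\sum_{\omega,\omega'}\tilde H_{\omega\omega'}\prod_{j=1}^r(1+\mathrm{i}s\,\omega_j\omega_j')\Big|\le M(1+s^2)^{r/2}.
\]
Let $T=\sqrt{d/r}\le1$ and $|s|\le T$. By \eqref{levels}, the terms with $l>d$ contribute at most $2kMT^d\le2M$ in modulus. Moreover, $(1-s^2/T^2)^d\le\exp(-rs^2)\le(1+s^2)^{-r/2}$. So the real polynomial
\[
\psi(s)=(1-s^2/T^2)^d\ \operatorname{Im}\sum_{l\le d}h_l(\mathrm{i}s)^l
\]
has degree at most $3d$ and modulus at most $3M$ on $[-T,T]$. Bernstein's inequality gives $r/4\le h_1=\psi'(0)\le9M\sqrt{dr}$, which is the claim.
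\qed\end{proof}

The last two theorems match up to absolute constants.

\begin{corollary}
Let $2\le r\le k\le2^r$, and put $D=\log k/\log(2r/\log k)$. Then
\[
\tfrac1{90}\sqrt{r/D}\le\Lambda_s(r,k)\le10\sqrt{r/D}.
\]
\end{corollary}
\begin{proof}
Put $w=2r/\log k\ge2$. Then $k=w^D$ and $r/D=\frac w2\log w$, so $w/2\le r/D\le w^2/2$. In particular $D\le r$. Also $D\ge\log r/\log(2r)\ge1/2$.

For the upper bound, let $d$ be the largest integer with $l=2d-1\le\max\{1,D/8\}$. Then $d\ge D/24$. If $d=1$, the subspace in Theorem \ref{symup} has dimension at most $r\le k$. Otherwise its dimension is at most
\[
(2\mathrm{e}r/l)^l\le(16\mathrm{e}r/D)^{D/8}\le(8\mathrm{e}w^2)^{D/8}\le w^D=k .
\]
Since $\gamma^2\le\mathrm{e}(1+r/d)\le25\mathrm{e}r/D$, its loss is at most $\gamma+1\le10\sqrt{r/D}$.

The lower bound is trivial if $r/D<72$, because every loss is at least $1$. Otherwise take $d=\lceil4D\rceil\le6D\le r$. Then $(r/d)^2\ge(r/D)^2/36\ge w$, and so $(r/d)^{d/2}\ge w^D=k$. By Theorem \ref{symlow}, every subspace of dimension at most $k$ has loss at least $\frac1{36}\sqrt{r/(6D)}\ge\frac1{90}\sqrt{r/D}$ on problem \eqref{box}.
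\qed\end{proof}

One case remains open. For indefinite objectives on polytopes without central symmetry, we do not know whether some subspace of dimension bounded in terms of $r$ always has loss $O(\sqrt r)$. By the example in Section 2, the eigenspace is not such a subspace.

\end{document}
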